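# Optimal seeding for every exposure objective in social networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When several campaigns spread through a social network, a platform may want users to see all sides of an issue, or enough of them, or the right one first. Such objectives are typically neither monotone nor submodular. They have been studied one at a time, with large gaps between algorithms and lower bounds.

We show that a single algorithm is optimal for all of them. Fix any number of campaigns, and let the utility of a user be any nonnegative function of which campaigns reach the user and in what order. The algorithm solves one linear program, tunes a constant number of parameters, and samples seeds. We prove that improving its approximation ratio is **NP**-hard, for every utility, and for both independent and correlated cascades.

We derive two main consequences. First, among utilities that depend only on the set of campaigns received, we characterize those that admit a constant ratio. Second, we determine the optimal ratio, up to an absolute constant, for exposing users to at least $\nu$ of $\mu$ correlated campaigns or to none. It is $\Theta(1/\log\nu)$ when $\mu\ge2\nu$, where only order $1/\nu$ was known, and $(2+o(1))/\mu$ when $\nu=\mu$.

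## 1 Introduction

Influence maximization for one campaign is well understood. Its objective is monotone and submodular, the greedy algorithm achieves the ratio $1-1/e$, and no efficient algorithm does better [10, 13]. With several campaigns this theory often stops applying. Garimella, Gionis, Parotsidis and Tatti [12] considered a central agent who seeds two opposing campaigns so that many users are reached by both or by neither. Here a new seed can lower the objective, and two seeds can be worth more together than apart. They obtained the ratio $(1-1/e)/2$, and asked for better guarantees and for algorithms that handle more campaigns.

Their objective is one of many that a central agent might have.

**Example 1:** A platform carries $\mu$ news outlets. It regards a user as well informed about a story if the user hears it from at least $\nu$ outlets, and as unharmed if the user does not hear it at all. Which accounts should it ask to share which outlet?

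**Example 2:** A health agency prepares several versions of a message, each written for a different group. Users react to the first version they see. How should the agency place its seeds so that many users first see the version meant for them?

We ask what can be achieved efficiently for an *arbitrary* objective of this kind. Campaigns spread by independent cascades, each user has a utility that depends on the arrivals, and we maximize the expected total utility with at most $k$ seeds. We show that the best approximation ratio is governed by one comparison: the utility obtainable when arrivals can be coordinated at will, against the utility obtainable when they are independent Poisson events. In particular:

- We give one algorithm that attains the resulting ratio for every utility, and we prove that exceeding it is **NP**-hard (Theorem 2). No monotonicity, concavity or symmetry is assumed. For two campaigns, this gives an optimal algorithm for both problems of [12].
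- For utilities that ignore the order of arrival, an explicit integer $d$ decides the complexity. If $d=1$, a constant ratio is achievable. Otherwise, when the optimum per user is $\gamma$, the best efficient guarantee per user is $\Theta(\gamma^d)$ (Proposition 7).
- For Example 1 with correlated campaigns, we determine the optimal ratio for all $3\le\nu\le\mu$, up to an absolute constant (Proposition 8). A surplus of campaigns improves it exponentially.
- For Example 2, the optimal ratio is $1/(\mu+O(1))$, so one can do little better than running a single campaign (Proposition 10).

## 2 Related Work

**Balancing exposure.** The closest work after [12] is by Becker, Corò, D'Angelo and Gilbert [5], who introduced the problem of Example 1 as $\mu$-$\nu$-Balance. For correlated campaigns they obtain a ratio of order $1/\nu$. For heterogeneous campaigns and $\nu\ge3$ they rule out the ratio $n^{-o(1)}$ under Gap-ETH, by a reduction from densest subgraph. Our lower bound for that case excludes only constant ratios, but it is an **NP**-hardness result and it identifies the correct dependence on the optimum. Related objectives include co-exposure [19] and diversity of exposure [15].

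**Information diffusion.** We use the independent-cascade model [13] and reverse-reachability sampling [7]. Work on competing campaigns often optimizes one campaign against fixed opponents, in models where submodularity survives [6, 8]. Banerjee et al. [3] obtain the ratio $1-1/e$ for a non-submodular welfare objective with complementary items and one budget per item. Each of these results exploits the form of its particular objective.

**Optimal algorithms for families of problems.** Our theorem is modeled on that of Raghavendra [16], who showed by a reduction from Unique Games that one semidefinite program is optimal for every constraint satisfaction problem. Kumar et al. [14] proved a linear-programming analogue for strict monotone problems. Those results concern constraints of bounded arity, whereas a user can be reached from any number of seeds. We borrow from Raghavendra and Steurer [17] the idea of grouping variables into constantly many classes and searching over the classes.

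Dudycz et al. [9] and Barman et al. [4] extend Feige's theorem [10] to concave nondecreasing coverage, where the optimal ratio compares a Poisson variable with its mean. The comparison of correlated and independent distributions is known as the correlation gap [1]. Our reduction follows the outline of [4, 10], but their soundness analysis uses concavity to control uneven solutions. We replace that step by a random choice of scale, together with padding by dummy coordinates in the spirit of [11].

## 3 Problem Definition

**Preliminaries:** The network is a directed graph $G=(V,E)$ with $n$ vertices. There are $\mu$ campaigns. Campaign $i$ has initial seeds $I_i$, and we choose additional seeds $S_i$.

**Cascade model:** The campaigns are partitioned into *channels*. An edge $e$ is live for channel $c$ with probability $p_c(e)$, independently over edges and channels. Campaign $i$ arrives at $v$ at time $a_i(v)\in\{0,1,\dots,\infty\}$, the distance from $I_i\cup S_i$ to $v$ along the live edges of its channel. If every channel is a single campaign, we have the *heterogeneous* setting of [12]. If there is one channel, we have the *correlated* setting.

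**Problem definition:** A *utility* is a function $\varphi$ from arrival vectors to rationals in $[0,1]$ that depends only on which coordinates are finite and on their relative order, including ties. An *exposure utility* depends only on the set $T$ of finite coordinates, and we then write $\varphi(T)$. Throughout, $\mu$, the channels, and a finite family $\mathcal F$ of utilities, not all zero, are fixed.

**Problem 3.1.** *Given $G$, the edge probabilities, the initial seeds, a utility $\varphi_v\in\mathcal F$ for each vertex, and a budget $k$, find $S=(S_1,\dots,S_\mu)$ with $\sum_i|S_i|\le k$ maximizing*
$$\Phi(S)=\sum_{v\in V}\mathbb E\,[\varphi_v(a(v))].$$

We write $\mathrm{OPT}$ for the optimum and assume $k\le\mu n$. The problem $\mu$-$\nu$-Balance has the single utility that is $1$ if $T=\emptyset$ or $|T|\ge\nu$, and $0$ otherwise. The problem of [12] is the case $\mu=\nu=2$.

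**Coordinated vs. independent arrivals:** A *bundle* is a nonempty subset of a channel, and $b$ is the number of bundles. Seeding a vertex with the bundle $B$ costs $|B|$. A *signal* $(B,t)$, with $t$ finite, is the arrival of bundle $B$ at time $t$.

A *profile* $r=(\varphi,a,\lambda)$ describes one user. It consists of a utility $\varphi\in\mathcal F$, an arrival vector $a$ caused by the initial seeds, and finitely many nonzero *intensities* $\lambda_{B,t}\ge0$. For a set $Z$ of signals, let $g_r(Z)$ be the value of $\varphi$ at the vector with coordinates
$$\min\big(\{a_i\}\cup\{t:(B,t)\in Z,\ i\in B\}\big).$$
The *reduction* of $Z$ keeps only the earliest signal of each bundle, and has the same value. We call $Z$ *reduced* if it equals its reduction.

The *coordinated value* of a profile is a maximum over all random sets $Z$ of signals:
$$\operatorname{coord}(r)=\max\big\{\mathbb E\,g_r(Z):\ \Pr[(B,t)\in Z]\le\lambda_{B,t}\text{ for all }(B,t)\big\}.$$
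Next, let $y=(y_{B,C})$ be a nonnegative matrix indexed by pairs of bundles in the same channel. The *independent value* $\operatorname{ind}(r,y)$ is $\mathbb E\,g_r(Z)$ when each signal $(C,t)$ is present independently with probability
$$1-\exp\Big(-\sum_B\lambda_{B,t}\,y_{B,C}\Big).$$

A *template* $\tau=(x,\omega)$ consists of shares $x_B\ge0$ with $\sum_B|B|x_B\le1$, and a finitely supported distribution $\omega$ on profiles, such that $\lambda_{B,t}=0$ whenever $x_B=0$. A *plan* for $\tau$ is a matrix $y$, with rows only for $x_B>0$, such that
$$\sum_{B,C}x_B\,|C|\,y_{B,C}\le1 .$$
Informally, a fractional solution has $x_Bk$ seeds carrying $B$, and a plan replaces each by $y_{B,C}$ random seeds of the same kind carrying $C$. The set of plans is compact. Define
$$\operatorname{coord}(\tau)=\mathbb E_{r\sim\omega}\operatorname{coord}(r),\qquad
\operatorname{ind}(\tau)=\max_{\text{plans }y}\mathbb E_{r\sim\omega}\operatorname{ind}(r,y),$$
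$$\alpha=\inf_{\tau:\ \operatorname{coord}(\tau)>0}\ \frac{\operatorname{ind}(\tau)}{\operatorname{coord}(\tau)}.$$
Templates without intensities show that $\alpha\le1$. Shrinking a plan slightly has little effect on its value.

**Lemma 1.** *For $0\le\zeta\le1$ we have $\operatorname{ind}(r,\zeta y)\ge\zeta^b\operatorname{ind}(r,y)$.*

*Proof.* The probability that the reduction of $Z$ equals a given set is a product of factors $e^{-u}$ and at most $b$ factors $1-e^{-u}$. We have $e^{-\zeta u}\ge e^{-u}$ and $1-e^{-\zeta u}\ge\zeta(1-e^{-u})$. ∎

Our main result is that $\alpha$ is the approximation threshold.

**Theorem 2.** *Fix the channels, $\mathcal F$, and $\varepsilon>0$.*

1. *Given $\eta\in(0,1]$, a randomized algorithm finds a solution with $\Phi(S)\ge(\alpha-\varepsilon)\mathrm{OPT}-\eta$, with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\eta$.*
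2. *If $\alpha+\varepsilon\le1$, it is **NP**-hard to approximate Problem 3.1 within $\alpha+\varepsilon$, even with an additive error of $1$.*

The term $\eta$ is the usual sampling error. It can be absorbed into $\varepsilon$ whenever $\mathrm{OPT}\ge1$, as in $\mu$-$\nu$-Balance with $k\ge\nu$. The second part also excludes randomized algorithms unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

**Computational complexity:** We first show that every template yields a hardness result.

**Proposition 3.** *Let $\tau$ be a template and $\varepsilon>0$, with $\operatorname{ind}(\tau)+\varepsilon<\operatorname{coord}(\tau)-\varepsilon$. It is **NP**-hard to distinguish*
$$\mathrm{OPT}\ge(\operatorname{coord}(\tau)-\varepsilon)n\qquad\text{from}\qquad\mathrm{OPT}\le(\operatorname{ind}(\tau)+\varepsilon)n,$$
*even on acyclic graphs in which all probabilities are $0$ or $1$.*

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $L$ and $R$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\psi$ satisfies $e=(u,w)$ if $\pi_e(\psi(u))=\psi(w)$. For every $\delta>0$ there are finite alphabets for which it is **NP**-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges [2, 10, 18].

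We also need a gadget that spreads a coordinated distribution over many unlikely events.

**Lemma 4.** *Let $r$ have rational intensities, and let $\xi\in(0,1)$ be rational. For every sufficiently large $D$ there is a random set $H\subseteq\operatorname{supp}\lambda\times[D]$, with rational probabilities, such that $\Pr[(B,t,h)\in H]=\lambda_{B,t}/D$ for all $(B,t,h)$, and the set $Z$ of signals occurring in $H$ satisfies $\mathbb E\,g_r(Z)\ge\operatorname{coord}(r)-\xi$.*

*Proof.* With probability $1-\xi$, draw $Z$ from a rational optimal solution of the linear program defining $\operatorname{coord}(r)$. Otherwise include each signal independently with probability $\min\{1,\lambda_{B,t}\}$. On the support of $\lambda$, the probability $q_{B,t}=\Pr[(B,t)\in Z]$ lies in $(0,\lambda_{B,t}]$.

Let $D$ be at least every ratio $\lambda_{B,t}/q_{B,t}$. For each $(B,t)\in Z$, round this ratio at random to an adjacent integer, preserving its mean. The result lies in $[D]$. Choose uniformly that many values $h\in[D]$, and put the triples $(B,t,h)$ in $H$. ∎

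*Proof of Proposition 3.* Let $\xi>0$ be a sufficiently small rational.

We may assume that $\tau$ is rational. Round the positive shares slightly down, round the positive intensities slightly up, and perturb $\omega$. By Lemma 1 and continuity, this lowers $\operatorname{coord}(\tau)$ and raises $\operatorname{ind}(\tau)$ by arbitrarily little. Since utilities depend only on order, we may also shift all times so that they are positive.

*Parameters.* Let $\Lambda\ge1$ bound the total intensity of each profile, and let $J\ge1$ bound its number of nonzero intensities. Call $B$ a *type* if $x_B>0$, and let $\kappa$ be the largest $1/x_B$ over all types. Put $m=\lceil\Lambda\kappa/\xi\rceil$ and $\theta_0=1$. For $\ell=1,\dots,m$ choose integers
$$D_\ell\ge2\Lambda^2\theta_{\ell-1}^2/\xi,\qquad\theta_\ell\ge\kappa JD_\ell/\xi,$$
with $D_\ell$ large enough for Lemma 4 for every profile. Both sequences are increasing. Finally choose an integer $N\ge b\theta_m^2/\xi^3$, and $\delta\le\xi/(JD_m\theta_m)^2$. All of these are constants. Take a Label Cover instance with soundness $\delta$.

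*Sites and probes.* Let $Q$ be a common denominator of the shares, and set $k=Q|L|^N$. For each type $B$ and each tuple $U\in L^N$, create $Qx_B$ *sites*. There are thus $x_Bk$ sites of type $B$. Each site has one *candidate* vertex for each $\sigma\in\Sigma^N$.

A *probe* of type $B$ at $w\in R$ consists of a uniform edge $e=(u,w)$ at $w$, a uniform position $p\in[N]$, and a uniform site of type $B$ with $U_p=u$. A candidate $\sigma$ of that site *answers* the probe with $\pi_e(\sigma_p)$. If $w$ is uniform, then by biregularity the site is uniform among the sites of its type.

*The test.* Consider the following random experiment.

1. Independently draw $r\sim\omega$, a uniform scale $\ell\in[m]$, and a uniform $w\in R$. Put $D=D_\ell$.
2. For each index $j=(B,t,h)\in\operatorname{supp}\lambda\times[D]$, draw an independent probe of type $B$ at $w$.
3. For each $\beta\in\Sigma'$, draw an independent copy $H_\beta$ of the set in Lemma 4.
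4. For each $j=(B,t,h)$, give a *wire* of length $t$ to every candidate of the site of probe $j$ whose answer $\beta$ satisfies $j\in H_\beta$.

A solution $S$ gives each candidate of type $B$ a set $C$ of campaigns from the channel of $B$. We call the candidate *seeded* if $C\ne\emptyset$. A wire of length $t$ from a seeded candidate sends the signal $(C,t)$. Let $\operatorname{val}(S)$ be the expectation of $g_r$ on the set of signals sent.

*The network.* The outcome probabilities of the test have a common denominator of polynomial size. So we can list the outcomes, with repetitions, such that a uniform entry is distributed as the test. Repeat the list until its length exceeds $1/\xi$ times the sum of $k$ and the number of candidates.

For each entry create a *cluster* containing $W$ sink vertices with the utility of $r$. Realize each wire by a path of length $t$ from its candidate to these sinks. The inner vertices of the path belong to this wire alone, and its last edge is repeated for all $W$ sinks. The path has probability $1$ in the channel of $B$ and $0$ in the other channels. Likewise, realize each finite $a_i$ by a path of length $a_i$ from a new vertex of the cluster, which we put in $I_i$. Vertices other than sinks get arbitrary utilities from $\mathcal F$.

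A cluster has a bounded number of other vertices, so for a large constant $W$ the sinks make up at least a $1-2\xi$ fraction of the network. Seeds placed inside clusters affect at most a $\xi$ fraction of the clusters. Hence every feasible $S$ satisfies
$$|\Phi(S)/n-\operatorname{val}(S)|\le3\xi.\tag{1}$$

*Completeness.* Suppose that $\psi$ satisfies all edges. At each site of type $B$ with tuple $U$, seed the candidate $(\psi(U_1),\dots,\psi(U_N))$ with $B$. The cost is $\sum_B|B|x_Bk\le k$. Every probe at $w$ receives the answer $\psi(w)$, so the signals sent are exactly those occurring in $H_{\psi(w)}$. Lemma 4 gives $\operatorname{val}(S)\ge\operatorname{coord}(\tau)-\xi$.

*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and let $S$ be feasible. The *load* of a site is the total size of the bundles on its seeded candidates. Write $\mathbb E_B$ for the average over sites of type $B$. The budget gives
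$$\sum_Bx_B\,\mathbb E_B[\mathrm{load}]\le1,\qquad\text{and so}\qquad\mathbb E_B[\mathrm{load}]\le\kappa.\tag{2}$$
At scale $\ell$, put $\theta=\theta_{\ell-1}$. Call a site, and any probe that selects it, *light* if its load is at most $\theta$, *heavy* if its load exceeds $\theta_\ell$, and *medium* otherwise. We proceed in four steps.

*Step 1: only light probes matter.* By Markov's inequality, some probe is heavy with probability at most $JD_\ell\kappa/\theta_\ell\le\xi$. Given $r$ and $\ell$, the expected number of signals sent by medium probes is at most
$$\sum_{B,t}\lambda_{B,t}\,\mathbb E_B\big[\mathrm{load}\cdot\mathbf 1\{\theta_{\ell-1}<\mathrm{load}\le\theta_\ell\}\big].$$
The load ranges are disjoint for different $\ell$. By (2), the average over $\ell$ is therefore at most $\Lambda\kappa/m\le\xi$. Discarding all probes that are not light changes the expected utility by at most $2\xi$.

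*Step 2: light probes are independent.* Two light probes *collide* if they receive a common answer from seeded candidates. Fix $r$, $\ell$, and two distinct indices, of types $B$ and $B'$. We use them to define a random labeling.

For $u\in L$, draw a position $p$ and a site of type $B$ with $U_p=u$. Pick a uniform seeded candidate $\sigma$ of the site, and set $\psi(u)=\sigma_p$. For $w\in R$, draw a probe of type $B'$ at $w$, and let $\psi(w)$ be the answer of a uniform seeded candidate. Use arbitrary labels when there is no seeded candidate.

For a uniform edge $(u,w)$, these two draws are distributed as the two probes. If the probes are light and collide, the edge is satisfied with probability at least $1/\theta^2$. So they collide with probability at most $\theta^2\delta$. Some pair of light probes collides with probability at most $(JD\theta)^2\delta\le\xi$.

For a light probe $j=(B,t,h)$, let $C_{j,\beta}$ be the union of the bundles of the seeded candidates that answer $\beta$. Merging simultaneous signals does not change $g_r$. We may therefore say that, when $C_{j,\beta}\neq\emptyset$, the probe sends $(C_{j,\beta},t)$ exactly if $j\in H_\beta$. Without collisions, each $H_\beta$ is consulted at most once, so these events are independent.

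Define the *idealized test* as follows: only light probes send signals, and each pair $(j,\beta)$ uses its own coin with bias $\lambda_{B,t}/D$. Its expected utility is within $3\xi$ of $\operatorname{val}(S)$.

*Step 3: arrivals are Poisson.* Fix $\ell$ and $w$. For a probe $j$ of type $B$ at $w$, let $y_{B,C}$ be the expected number of answers $\beta$ with $C_{j,\beta}=C$, counting zero if the probe is not light. The matrix $y$ does not depend on $r$. Given also $r$, the probes in the idealized test are independent, and probe $(B,t,h)$ sends on average $\lambda_{B,t}y_{B,C}/D$ copies of $(C,t)$.

We use an elementary estimate. Let $X$ be a random multiset with $\mathbb E|X|\le1$, and let $X^\circ$ have at most one element and the same expected multiplicities. Only singletons can be more likely under $X^\circ$ than under $X$, and their total excess probability is $\mathbb E[|X|\mathbf 1\{|X|\ge2\}]$. The total variation distance between $X$ and $X^\circ$ is thus at most $\mathbb E[|X|(|X|-1)]$.

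Apply this to the multiset sent by one probe, and to the multiset with independent Poisson multiplicities of the same means. In both cases the bound is at most $(\theta\lambda_{B,t}/D)^2$. Replacing all probes by their Poisson versions therefore costs at most $2\theta^2\Lambda^2/D\le\xi$ in total variation. After the replacement, the expected utility is exactly $\operatorname{ind}(r,y)$.

*Step 4: the matrix $y$ is almost a plan.* Fix $\ell$ and a type $B$. Let $f$ be the load of a site if it is light, and $0$ otherwise. Let $F_B(w)$ be the mean of $f$ at a probe of type $B$ at $w$. Then $\sum_C|C|y_{B,C}\le F_B(w)$.

Put $f_p(u)=\mathbb E_B[f\mid U_p=u]-\mathbb E_Bf$. The coordinates of a uniform tuple are independent, so the variables $f_p(U_p)$ are mutually orthogonal projections of $f-\mathbb E_Bf$. Bessel's inequality gives $\sum_p\mathbb E f_p^2\le\theta^2$. Since $F_B(w)-\mathbb E_Bf$ is the mean of $f_p(u)$ given $w$, Jensen's inequality gives
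$$\mathbb E_w\big(F_B(w)-\mathbb E_Bf\big)^2\le\theta^2/N.$$
By Chebyshev's inequality, all but a $\xi$ fraction of the vertices $w$ satisfy $F_B(w)\le\mathbb E_Bf+\xi$ for all types. For these $w$, inequality (2) and $\sum_Bx_B\le1$ show that $y/(1+\xi)$ is a plan. Lemma 1 then gives $\mathbb E_r\operatorname{ind}(r,y)\le(1+\xi)^b\operatorname{ind}(\tau)$.

Together, the four steps give $\operatorname{val}(S)\le(1+\xi)^b\operatorname{ind}(\tau)+5\xi$. By (1), both required bounds hold when $\xi$ is small enough. ∎

## 4 A rounding algorithm yielding the optimal guarantee

We now show that every instance contains a template whose independent value can be attained. A linear program chooses where to put seeds. A search in constant dimension then chooses how many to draw and which campaigns to give them.

**Sampling the objective:** Draw $M=\lceil(\mu+2)n^3/\eta^2\rceil$ independent samples, each consisting of a uniform vertex $v_j$ and the live edges of all channels. Let $\hat\Phi(S)$ be $n$ times the average utility of $v_j$ over the samples. There are at most $2^{\mu n}$ solutions. By Hoeffding's inequality, with probability at least $1-2^{-n}$,
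$$|\hat\Phi(S)-\Phi(S)|\le\eta\quad\text{for all }S.\tag{3}$$

**Relaxing the objective:** Let $A_{j,B,t}$ be the set of vertices at distance exactly $t$ to $v_j$ in sample $j$, in the channel of $B$. For variables $z_{u,B}\ge0$, define
$$\lambda^j_{B,t}=\sum_{u\in A_{j,B,t}}z_{u,B}.$$
Let $r_j$ be the profile with these intensities, the utility of $v_j$, and the arrival vector caused by the initial seeds in sample $j$. Our relaxation is
$$\text{maximize }\ \frac nM\sum_j\operatorname{coord}(r_j)\qquad\text{subject to }\ \sum_{u,B}|B|z_{u,B}\le k.\tag{4}$$
This is a linear program of polynomial size. Each $\operatorname{coord}(r_j)$ is a maximum over distributions on at most $(n+1)^b$ reduced sets, subject to constraints linear in $z$.

The optimum of (4) is at least $\max_S\hat\Phi(S)$. Indeed, given $S$, set $z_{u,B}=1$ if $B$ is exactly the set of campaigns that $u$ seeds in the channel of $B$. Every signal that arrives in sample $j$ then has intensity at least $1$.

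**Rounding the solution:** Write $z_B=\sum_uz_{u,B}$. A *count matrix* consists of integers $m_{B,C}\ge0$, for $B$ and $C$ in the same channel with $z_B>0$. Its cost is $\sum|C|m_{B,C}$. It defines a random solution: for each pair $(B,C)$, draw $m_{B,C}$ vertices independently from the distribution $z_{u,B}/z_B$, and seed them with $C$.

The expectation of $\hat\Phi$ for this solution can be computed exactly in polynomial time, also after fixing some draws. In each sample, the earliest arrival times of the different bundles are independent, and their tail probabilities are products over the draws. The method of conditional expectations therefore finds a solution at least as good as the expectation.

> **Algorithm 1:** Resample, with $\xi=\varepsilon/(b+1)$
>
> 1. Draw the samples.
> 2. If $k<4\mu b/\xi^3$, maximize $\hat\Phi$ by exhaustive search and stop.
> 3. Solve (4).
> 4. For every count matrix of cost at most $k$, compute a solution by conditional expectations.
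> 5. Return the solution with the largest $\hat\Phi$.

There are at most $(k+1)^{b^2}$ count matrices, so the running time is polynomial. The algorithm does not need to know $\alpha$.

**Proposition 5.** *Let $0<\varepsilon<1$ and assume (3). There is a template $\tau$ such that the output $S$ of Resample satisfies*
$$\mathrm{OPT}\le n\operatorname{coord}(\tau)+\eta,\qquad\Phi(S)\ge(1-\varepsilon)\,n\operatorname{ind}(\tau)-\eta.$$

*Proof.* If the algorithm stops in line 2, take $x=0$, no intensities, and the empirical distribution of utilities and arrival vectors under $S$. Both values of this template equal $\hat\Phi(S)/n$, and the claim follows.

Otherwise let $x_B=z_B/k$, and let $\omega$ be uniform on $r_1,\dots,r_M$. The optimum of (4) is $n\operatorname{coord}(\tau)$, which gives the first inequality.

For the second, let $y$ be an optimal plan. Draw the entries $m_{B,C}$ as independent Poisson variables with means $(1-\xi)z_By_{B,C}$, and draw the corresponding random solution. The cost $K$ of the count matrix satisfies $\mathbb EK\le(1-\xi)k$ and $\operatorname{Var}K\le\mu k$. Since $k\ge4\mu b/\xi^3$, Chebyshev's inequality gives
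$$\Pr[K+\mu b>k]\le\frac{4\mu}{\xi^2k}\le\xi.\tag{5}$$

Fix a sample $j$. Let $N_{C,t}$ count the draws seeded with $C$ at distance $t$ to $v_j$, allowing $t=\infty$. These variables are independent and Poisson, and $K=\sum|C|N_{C,t}$. For finite $t$, the mean of $N_{C,t}$ is $(1-\xi)\sum_B\lambda^j_{B,t}y_{B,C}$. The expected utility in this sample is therefore $\operatorname{ind}(r_j,(1-\xi)y)$.

Now condition on the reduced set of signals that arrive. This fixes some of the variables $N_{C,t}$ to zero and requires at most $b$ others to be positive. A Poisson variable conditioned to be positive is stochastically dominated by one plus the original variable, as one sees by conditioning on the first point of a Poisson process. The conditioned cost is thus dominated by $K+\mu b$. By (5), it is at most $k$ with probability at least $1-\xi$.

The reduced set determines the utility, which is nonnegative. Summing over the samples and using Lemma 1, we get
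$$\mathbb E\big[\hat\Phi\cdot\mathbf 1\{K\le k\}\big]\ge(1-\xi)^{b+1}n\operatorname{ind}(\tau)\ge(1-\varepsilon)\,n\operatorname{ind}(\tau).$$
Some count matrix of cost at most $k$ has at least this expected value, and the algorithm examines it. Now apply (3). ∎

*Proof of Theorem 2.* For the first part, we may assume $\varepsilon<1$. Run Resample with $\eta/2$, and use $\operatorname{ind}(\tau)\ge\alpha\operatorname{coord}(\tau)$ in Proposition 5. For the second part, choose a template with ratio below $\alpha+\varepsilon/2$, and apply Proposition 3 with a sufficiently small error. The gap is linear in $n$, so an additive constant does not close it. ∎

Propositions 3 and 5 match template by template. Up to arbitrarily small errors, Resample is therefore also optimal under the promise $\mathrm{OPT}\ge\gamma n$. Its guarantee per user is then $\inf\{\operatorname{ind}(\tau):\operatorname{coord}(\tau)\ge\gamma\}$.

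## 5 Evaluation of the threshold

Theorem 2 turns questions about algorithms into questions about Poisson variables. In this section we answer them for (*i*) general exposure utilities, (*ii*) balancing many correlated campaigns, and (*iii*) competing campaigns. For a profile, we write $T$ for the set of campaigns that arrive from the initial seeds, and $\lambda_B=\sum_t\lambda_{B,t}$.

To bound $\alpha$ from below, we use different plans for different kinds of users.

**Lemma 6.** *Suppose that the profiles of $\tau$ are split into classes, and that for each class $h$ there are $\beta_h>0$ and a plan $y^h$ with $\operatorname{ind}(r,y^h)\ge\beta_h\operatorname{coord}(r)$ throughout the class. Then $\operatorname{coord}(\tau)\le\operatorname{ind}(\tau)\sum_h1/\beta_h$.*

*Proof.* Since utilities are nonnegative, class $h$ contributes at most $\operatorname{ind}(\tau)/\beta_h$ to $\operatorname{coord}(\tau)$. ∎

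**Which objectives admit a constant ratio.** Let $\mathcal F$ consist of exposure utilities. Given $\varphi\in\mathcal F$ and $T\subseteq[\mu]$, call a set $K$ of channels *sufficient* if $\varphi(T\cup C)>0$ for some $C\subseteq\bigcup K$. Let $d$ be the largest size of an inclusion-minimal sufficient set, over all $\varphi$ and $T$. If this size is zero, put $d=1$.

**Proposition 7.** *Every template satisfies $\operatorname{ind}(\tau)=\Omega(\operatorname{coord}(\tau)^d)$. If $d\ge2$, then for every small $\gamma>0$ there is a template with $\operatorname{coord}(\tau)\ge\gamma$ and $\operatorname{ind}(\tau)=O(\gamma^d)$. The constants depend only on $\mu$ and $\mathcal F$. In particular, $\alpha>0$ if and only if $d=1$.*

*Proof.* For $C\subseteq[\mu]$, let $y^C$ have entry $1/\mu$ at $(B,C\cap c)$ for each channel $c$ meeting $C$ and each $B\subseteq c$ with $x_B>0$. Its other entries are zero. This is a plan.

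Consider a profile with $\operatorname{coord}(r)=\gamma>0$. An optimal random set $Z$ has positive utility with probability at least $\gamma$. So for some set $K'$ of channels, with probability at least $\gamma2^{-\mu}$ it has positive utility and uses exactly the channels in $K'$. Then $K'$ is sufficient, and each of its channels has total intensity at least $\gamma2^{-\mu}$.

Choose a minimal sufficient $K\subseteq K'$ and a set $C$ witnessing it. Under $y^C$, the set of arriving campaigns is $T\cup C$ with probability at least
$$\big(1-e^{-\gamma2^{-\mu}/\mu}\big)^{|K|}=\Omega(\gamma^d).$$
Averaging over the $2^\mu$ plans $y^C$ and applying Jensen's inequality proves the first claim.

For the second, take $\varphi$, $T$, a minimal sufficient set $K$ of size $d$, and a witness $C$. By minimality, $C$ meets every channel of $K$. Use a single profile, with $x_{C\cap c}=1/\mu$ and $\lambda_{C\cap c,1}=\delta\le1$ for $c\in K$, and no other shares or intensities. Sending all these signals together with probability $\delta$ gives $\operatorname{coord}(\tau)\ge\delta\varphi(T\cup C)$. Under any plan, each channel has total intensity at most $\mu\delta$. Positive utility requires a signal in all $d$ channels, so $\operatorname{ind}(\tau)\le(\mu\delta)^d$. Take $\delta=\gamma/\varphi(T\cup C)$. ∎

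In the correlated setting $d=1$, so every exposure utility admits a constant ratio. Heterogeneous $\mu$-$\nu$-Balance has $d=\nu-1$. For $\nu\ge3$ it is therefore **NP**-hard to approximate within any constant, and the best guarantee per user is $\Theta(\gamma^{\nu-1})$.

**Balancing many correlated campaigns.** Here the threshold depends on how many campaigns can be spared.

**Proposition 8.** *Consider correlated $\mu$-$\nu$-Balance with $3\le\nu\le\mu$. Put $s=\mu-\nu+1$, $\rho=\mu/s$ and $m=\min\{\nu,s\}$. Then*
$$\rho\,\max\{\tfrac12,\ \ln m-3\}\ \le\ \frac1\alpha\ \le\ \rho\,(\ln m+\tfrac32)+2 .$$
*If $\nu=\mu$, then $\mu/2\le1/\alpha\le\mu/2+4$.*

Thus $\alpha=\Theta\big(s/(\mu\log(m+1))\big)$ with absolute constants, and $\alpha=(1+o(1))\,s/(\mu\ln m)$ as $m\to\infty$. To construct the hard template, we need a lemma on order statistics.

**Lemma 9.** *Let $1\le s\le N$. For $1\le h\le N-s+1$, let $R_h$ be the $h$-th smallest element of a uniform $(s+h-1)$-subset of $[N]$. Put*
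$$c_1=\frac Ns,\qquad c_h=\frac{N(s-1)}{(s+h-1)(s+h-2)}\quad(h\ge2).$$
*Then $\sum_hc_h\Pr[R_h\le q]\le q$ for every integer $q\ge0$.*

*Proof.* We show that $\sum_hc_h\Pr[R_h=q]=1$ for $1\le q\le N-s+1$. For larger $q$ all terms vanish. The case $s=1$ is immediate. For $s\ge2$, the formula for $c_h$ also covers $h=1$, and
$$\Pr[R_h=q]=\frac{\binom{q-1}{h-1}\binom{N-q}{s-1}}{\binom N{s+h-1}},\qquad
\frac{c_h}{\binom N{s+h-1}}=(s-1)\int_0^1u^{s+h-3}(1-u)^{N-s-h+1}\,du.$$
By the binomial theorem, the sum over $h$ equals
$$(s-1)\binom{N-q}{s-1}\int_0^1u^{s-2}(1-u)^{N-s-q+1}\,du=1.\qquad∎$$

*Proof of Proposition 8.* *Upper bound on $1/\alpha$.* Profiles with $\varphi(T)=1$ form a class with $\beta=1$, using the plan $y=0$. Any other profile lacks $j=\nu-|T|\ge1$ campaigns. Success requires signals of total size at least $j$, so Markov's inequality gives
$$\sum_B|B|\lambda_B\ge j\operatorname{coord}(r).\tag{6}$$

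We design one plan for all values of $j$. Define the convex decreasing function $f(q)=(2\rho-q)/\rho^2$ for $0\le q\le\rho$, and $f(q)=1/q$ for $q\ge\rho$. Since $1\le\nu/\rho\le m$,
$$\sum_{q=1}^\nu f(q)\le\int_0^\nu f=\tfrac32+\ln(\nu/\rho)\le\Gamma:=\tfrac32+\ln m .$$
Give weights $w_C$ to the bundles of size at most $\nu$. Bundles of equal size get equal weight, and those of size at least $q$ have total weight $f(q)/\Gamma$, for $q=1,\dots,\nu$. Then $\sum_C|C|w_C\le1$, so $y_{B,C}=|B|w_C$ is a plan.

Order the campaigns uniformly at random, and let $R\le\nu$ be the position of the $j$-th campaign outside $T$. A prefix of this order of length $q$ is a uniform bundle of size $q$. Hence the bundles with $|C\setminus T|\ge j$ have total weight $\mathbb Ef(R)/\Gamma$. There are $s+j-1$ campaigns outside $T$, so
$$\mathbb ER=\frac{j(\mu+1)}{s+j}\le j\rho .$$
By Jensen's inequality, the total weight is at least $1/(j\rho\Gamma)$. By (6), these bundles arrive with total intensity at least $\operatorname{coord}(r)/(\rho\Gamma)$, and any one of them suffices. Since $1-e^{-u}\ge u/(1+u)$, this class has $1/\beta\le\rho\Gamma+1$. Lemma 6 gives $1/\alpha\le\rho\Gamma+2$.

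For $\nu=\mu$ we split this class in two. If $j=1$ and $i$ is the missing campaign, then $\operatorname{coord}(r)\le\min\{1,\sum_{B\ni i}\lambda_B\}$, so the plan $y_{B,B}=1$ has $\beta=1-1/e$. If $j\ge2$, then by (6) the plan $y_{B,[\mu]}=|B|/\mu$ has $1/\beta\le\mu/2+1$. The three reciprocals sum to less than $\mu/2+4$.

*Lower bound on $1/\alpha$.* Let $x_{\{i\}}=1/\mu$ for every campaign. Take the numbers $c_h$ of Lemma 9 with $N=\mu-1$, and put
$$h^*=\min\{s,\nu-2\},\qquad W=\sum_{h=1}^{h^*}\frac{c_h}{h+1}.$$
Draw a profile as follows. Choose $h\le h^*$ with probability $c_h/((h+1)W)$. Choose uniformly two disjoint sets $T$ and $K$ of campaigns, of sizes $\nu-h-1$ and $h+1$. Set $\lambda_{\{i\},1}=\delta\le1$ for $i\in K$. Sending all these signals together shows that $\operatorname{coord}(\tau)\ge\delta$.

Any plan satisfies $\sum_{i,C}|C|y_{\{i\},C}\le\mu$, so two or more signals arrive with probability at most $(\mu\delta)^2$. Otherwise success requires a bundle $C$ with $|C\setminus T|\ge h+1$.

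Given $h$, a campaign $i$ lies in $K$ with probability $(h+1)/\mu$. In that case the other campaigns outside $T$ form a uniform $(s+h-1)$-subset of $[\mu]\setminus\{i\}$. Remove one element from $C$, choosing $i$ if $i\in C$. Success requires that $h$ of the remaining elements lie outside $T$, which has probability $\Pr[R_h\le|C|-1]$. By Lemma 9, the value of the plan is at most
$$(\mu\delta)^2+\frac\delta{\mu W}\sum_{i,C}y_{\{i\},C}\,(|C|-1)\ \le\ (\mu\delta)^2+\frac{\delta N}{\mu W},$$
where we used $|C|-1\le|C|N/\mu$. Letting $\delta\to0$ gives
$$\frac1\alpha\ge\frac{\mu W}N=\rho\sum_{h=1}^{h^*}\frac{c_h/c_1}{h+1}.$$
The first term of the sum is $1/2$, and all terms are nonnegative. Also $c_h/c_1\ge1-2(h-1)/s$, so the sum is at least
$$\sum_{h=1}^{h^*}\frac1{h+1}-2\ \ge\ \ln(h^*+2)-3\ \ge\ \ln m-3.\qquad∎$$

**Use case with competing campaigns.** Let $\varphi_i$ be $1$ if campaign $i$ arrives first, with ties broken by index, and $0$ otherwise. The family $\mathcal F=\{\varphi_1,\dots,\varphi_\mu\}$ models Example 2. In the correlated setting it also describes competitive cascades in which a user adopts and forwards only the first campaign to arrive. Indeed, by induction on time, each user then adopts the campaign of smallest index among those with a nearest seed.

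**Proposition 10.** *For this family and any channels, $\mu\le1/\alpha\le\mu+1/(e-1)$.*

*Proof.* Put $X_i=\sum_{B\ni i}x_B$, so that $\sum_iX_i\le1$. For the profiles with utility $\varphi_i$, use the plan with $y_{B,\{i\}}=1/X_i$ for $B\ni i$, or the zero plan if $X_i=0$. A profile that is already satisfied stays satisfied. For any other profile, $\operatorname{coord}(r)$ is at most the total intensity of the signals that contain $i$ and are early enough to win. Hence we may take $\beta_i=1$ if $X_i=0$, and $\beta_i=1-e^{-1/X_i}$ otherwise. In both cases $1/\beta_i\le1+X_i/(e-1)$, and Lemma 6 gives the upper bound.

For the lower bound, let $x_{\{i\}}=1/\mu$ and take $\mu$ equally likely profiles with $T=\emptyset$. Profile $i$ has utility $\varphi_i$, intensity $\lambda_{\{i\},2}=1$, and intensity $\lambda_{\{i'\},1}=\Lambda$ for every campaign $i'$. Its coordinated value is $1$.

Consider a plan whose entries sum to $Y$. The signals at time $1$ have the same distribution in all profiles, and any nonempty set of them satisfies only one profile. The probability of no signal at time $1$ and some signal at time $2$ is at most $Ye^{-\Lambda Y}\le1/\Lambda$. Thus $\operatorname{ind}(\tau)\le1/\mu+1/\Lambda$. Let $\Lambda\to\infty$. ∎

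## 6 Conclusion

We showed that one algorithm has the optimal approximation ratio for every objective in which users value the set and the order of the campaigns they receive. The ratio is the worst-case gap between coordinated and independent arrivals. We used this description to classify the exposure objectives that admit a constant ratio, and to determine the approximability of balancing many correlated campaigns up to an absolute constant.

Several questions remain open. The exponent of our running time grows with the number of campaigns, and we have not tested the algorithm on real networks. We do not know a procedure that computes $\alpha$ to a given precision for every family $\mathcal F$. Finally, our model lets campaigns interact arbitrarily at a user but, apart from the competitive case above, not while they propagate. It would be interesting to know which interactions during propagation still allow a single optimal algorithm.
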